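\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Lower bounds and minimax rates for the Mat\'ern parameters\\
of Gaussian processes with distribution inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachoc, Suvorikova, Ginsbourger, Loubes and Spokoiny index Gaussian processes by distributions through a Hilbert space embedding by optimal transport maps. They prove that covariance parameters are in general microergodic on infinite-dimensional Hilbert balls. We determine how far this can be strengthened into a rate of estimation, for the variance and the range of a centred Mat\'ern process. The smoothness $\nu$ is known, the parameters lie in a compact set, and the process is observed without noise at $n$ inputs chosen by the statistician. On a ball, the minimax rate is $n^{-1/2}$ for every $\nu$. On the set of distributions on $[0,1]^p$, with a reference density bounded above and below, it is $n^{-1/2}(\log n)^{1+2/p}$ if $\nu<1$, $n^{-1/2}(\log n)^{1/2}$ if $\nu=1$, and $n^{-1/2}$ if $\nu>1$. The lower bounds hold for all sequential designs, and they are attained by fixed designs. The same transition at $\nu=1$ occurs for inputs in a Sobolev-type ellipsoid.
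\end{abstract}

\section{Introduction}

Gaussian process models are a standard tool in spatial statistics and in the analysis of computer experiments. Their covariance function is usually taken from a parametric family and fitted on a single realisation. When the inputs stay in a bounded set, some of the parameters may be impossible to recover. A parameter is called microergodic if its distinct values give mutually singular laws to the process, and this property is necessary for consistent estimation \citep{stein}.

For the Mat\'ern family on a bounded domain of $\R^d$, the situation is well understood. Let $\sigma^2$ be the variance, $\alpha$ the inverse range and $\nu$ the known smoothness. Only $\sigma^2\alpha^{2\nu}$ is microergodic when $d\le3$ \citep{zhang}. The two parameters can be separated when $d\ge5$ \citep{anderes} and when $d=4$ (\citealp{pillai}; see also \citealp{bolin}). Recently, \citet{castA,castB} obtained the rates. For $d\ge5$, no design of $n$ points carries information of larger order than $n^{1-4/d}$ on the range, and grids attain the rate $n^{-1/2+2/d}$. This rate does not depend on $\nu$.

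In this paper the inputs are probability distributions. \citet{bsgls} represent a distribution by the optimal transport map from a reference distribution $\bar\mu$, as in the linear optimal transport of \citet{wang}, and they apply a radial kernel in the Hilbert space $L^2(\bar\mu)$. Their Theorem~3 shows that, on a ball of an infinite-dimensional Hilbert space, two radial kernels give singular laws unless they differ by a constant. In view of this theorem, and of the exponent above as $d\to\infty$, one may hope that the parameters of their model can be estimated at the rate $n^{-1/2}$. However, the theorem gives no rate, and the distributions on a cube form a compact subset of $L^2(\bar\mu)$, which contains no ball. The asymptotic normality results of \citet{bglv} for univariate distributions and of \citet{reding} for functional inputs do not apply either, because they concern increasing domains.

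We show that the rate $n^{-1/2}$ is attainable on Hilbert balls, and that on the distributions on $[0,1]^p$ it is attainable if and only if $\nu>1$. More precisely, let the density of $\bar\mu$ be bounded above and below on the cube, and let $(\sigma^2,\alpha)$ range over a compact set with nonempty interior. Then the minimax error from $n$ noiseless evaluations, optimised over the design, is of order
\[
\frac{(\log n)^{1+2/p}}{\sqrt n}\quad\text{if }\nu<1,\qquad
\sqrt{\frac{\log n}{n}}\quad\text{if }\nu=1,\qquad
\frac1{\sqrt n}\quad\text{if }\nu>1 .
\]
Our main contribution is the lower bound. It makes no assumption of separation or regularity on the design, and each input may depend on the previous outputs. To our knowledge, sharp fixed-domain rates for these parameters were not available on compact sets of infinite dimension.

The proof writes the Mat\'ern kernel as a mixture of square exponential kernels, and bounds the information that a design can extract from each of them. The main tool is a dimension-free trace inequality for entrywise products of matrices. It is obtained from random projections, as in the turning bands of \citet{matheron}, and from randomly shifted grids, as in the random binning of \citet{rahimi}. We also use the monomial expansion of the square exponential kernel \citep{steinwart}. The geometric input is a local approximation property of optimal transport maps. We derive it from the entropy bound of \citet{bronshtein} and from the technique of Macbeath regions in convex geometry \citep{barany,arya}.

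Section~\ref{s:frame} describes the model and the minimax risk. Section~\ref{s:hilbert} gives the bounds for subsets of a Hilbert space, and Section~\ref{s:distr} applies them to distribution inputs. Section~\ref{s:concl} concludes. The longer proofs are collected in the appendix.

\section{Mat\'ern processes indexed by optimal transport maps}\label{s:frame}

\subsection{Background}

Let $H$ be a real Hilbert space and fix $\nu>0$. The Mat\'ern kernel with parameter $\theta=(\sigma^2,\alpha)$ is
\[
(x,y)\mapsto \frac{\sigma^2(\alpha\|x-y\|)^\nu}{2^{\nu-1}\Gamma(\nu)}\,\mathcal K_\nu(\alpha\|x-y\|),
\]
where $\mathcal K_\nu$ is the modified Bessel function of the second kind. Put $a=\alpha^2/4$ and $\tau=\sigma^2a^\nu/\Gamma(\nu)$. By the classical integral formula for $\mathcal K_\nu$, this kernel equals $\tau K_a$, where
\begin{equation}\label{eq:mix}
K_a=\int_0^\infty G_u\,w_a(u)\,du,\qquad G_u(x,y)=e^{-u\|x-y\|^2},\qquad w_a(u)=u^{-\nu-1}e^{-a/u}.
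\end{equation}

We use the same letter for a kernel and for its matrix on a finite set. The matrices $G_u$, $u>0$, and $K_a$ are invertible on distinct points. We write $A\preceq A'$ if $A'-A$ is positive semidefinite, $A\circ B$ for the entrywise product, and $A^{\circ m}$ for entrywise powers. By Schur's product theorem, $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$. Note that $G_u\circ G_v=G_{u+v}$. A feature map of a kernel $A$ is a map $\Psi$ into a Hilbert space such that $A(x,y)=\langle\Psi(x),\Psi(y)\rangle$.

Now let $\Omega=[0,1]^p$, $p\ge1$, and let $\bar\mu$ be an absolutely continuous distribution on $\Omega$. For each distribution $\mu$ on $\Omega$, there is a $\bar\mu$-a.e.\ unique gradient of a convex function $T_\mu$ that pushes $\bar\mu$ forward to $\mu$, and it is the optimal map for the quadratic cost \citep{brenier}. This is the map denoted by $T_\mu^{-1}$ in \citet{bsgls}. Their Mat\'ern process with distribution inputs is $\mu\mapsto Y(T_\mu)$, where $Y$ is a centred Gaussian process with covariance $\tau K_a$ on
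\[
X_{\bar\mu}=\{T_\mu:\ \mu\text{ is a distribution on }\Omega\}\subset L^2(\bar\mu;\R^p).
\]

\subsection{Sequential designs and minimax risk}

Let $X\subset H$ be infinite. A \emph{sequential design} of size $n$ selects distinct inputs $x_1,\dots,x_n\in X$. The input $x_i$ is a measurable function of the previous outputs $y_1,\dots,y_{i-1}$ and of a random seed whose law does not depend on $\theta$. Given this past, the output $y_i=Y(x_i)$ is Gaussian, with the kriging mean and variance computed from $\tau K_a$. We write $P_{\tau,a}$ for the law of the seed and the outputs. Fixed designs and i.i.d.\ designs are special cases. Requiring distinct inputs is no restriction, since a repeated input returns a known value.

Let $\Theta\subset(0,\infty)^2$ be compact with nonempty interior. We study
\[
\cR_n(X)=\inf\ \sup_{\theta\in\Theta}\big(\E_\theta\|\hat\theta-\theta\|^2\big)^{1/2},
\]
where the infimum is over all sequential designs of size $n$ in $X$ and all estimators $\hat\theta$. For $\beta>0$, let
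\begin{equation}\label{eq:rate}
r_n(\nu,\beta)=
\begin{cases}
n^{-1/2}(\log n)^{1+2\beta}&\text{if }\nu<1,\\
n^{-1/2}(\log n)^{1/2}&\text{if }\nu=1,\\
n^{-1/2}&\text{if }\nu>1.
\end{cases}
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on the design. All bounds on $\cR_n$ are meant for $n$ large enough.

\section{Minimax rates on subsets of Hilbert spaces}\label{s:hilbert}

\subsection{An information bound for all designs}

Fix an interior point of $\Theta$, with coordinates $(\tau,a)$, and let $a'=a-a/(2\nu+2)$. Define
\[
S_n(v)=\sup_{D\subset X,\ \#D=n}\tr(K_a^{-1}G_v),\qquad
J_n=\int_0^\infty S_n(v)\,v^{-2}w_{a'}(v)\,dv,
\]
where the matrices are taken on $D$. The first proposition reduces sequential designs to these deterministic quantities.

\begin{proposition}\label{p:KL}
For every sequential design of size $n$ in $X$ and every $0<\varepsilon\le a-a'$, the Kullback--Leibler divergence satisfies $\mathrm{KL}(P_{\tau,a}\,\|\,P_{\tau,a+\varepsilon})\le\varepsilon^2J_n/2$.
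\end{proposition}

The two-point method of Le Cam then gives, for any sequence $r_n\to0$,
\begin{equation}\label{eq:lecam}
J_n\le Cr_n^{-2}\quad\Longrightarrow\quad\cR_n(X)\ge c\,r_n.
\end{equation}
Indeed, take $\varepsilon=cr_n$ with $c$ so small that the divergence is at most $1/8$. Both parameters lie in $\Theta$ for large $n$, and the total variation distance is at most $1/4$ by Pinsker's inequality. The two values of $\alpha=2\sqrt a$ differ by at least $c\varepsilon$, and so do the two values of $\sigma^2=\tau\Gamma(\nu)a^{-\nu}$. Any estimator of either quantity therefore errs by at least $c\varepsilon/2$, with probability at least $3/8$ under one of the two laws.

\begin{remark}
Since $\tau$ is held fixed, all our lower bounds apply to $\sigma^2$ and to $\alpha$ separately, even when $\sigma^2\alpha^{2\nu}$ is known.
\end{remark}

\begin{proposition}\label{p:universal}
Let $s(v)=\max\{v,\,e^{a/((\nu+1)v)}\}$. For all $n\ge1$ and $v>0$ we have $S_n(v)\le Cn\,s(v)^\nu$, where $C$ depends only on $\nu$ and $a$.
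\end{proposition}

Since $a'>a\nu/(\nu+1)$, it follows that
\begin{equation}\label{eq:tails}
S_n(v)\,v^{-2}w_{a'}(v)\le
\begin{cases}Cn\,e^{-c/v}&\text{if }v\le1,\\ Cn\,v^{-3}&\text{if }v\ge1.\end{cases}
\end{equation}
Hence $J_n\le Cn$, which proves the first half of the next theorem. The second half, proved in the appendix, concerns the setting of Theorem~3 of \citet{bsgls}.

\begin{theorem}\label{t:ball}
For every infinite subset $X$ of a Hilbert space, $\cR_n(X)\ge cn^{-1/2}$, where $c$ depends only on $\nu$ and $\Theta$. If $X$ is a ball of an infinite-dimensional Hilbert space, then also $\cR_n(X)\le Cn^{-1/2}$.
\end{theorem}

\subsection{Lower bounds on compact sets}

The following condition says that $X$ has metric entropy at most of order $\varepsilon^{-1/\beta}$, and that the pieces of a corresponding cover are approximated by linear spaces at some polynomial rate.

\begin{condition}\label{c:small}
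There are $C_1\ge1$ and $\zeta\in(0,1]$ such that, for every integer $k\ge1$, $X$ is the union of at most $e^{C_1k}$ sets $X'$ of the following kind. There are a point $x'\in H$ and linear subspaces $V_0=\{0\},V_1,V_2,\dots$ with
\[
\dim V_j\le C_1k2^j,\qquad \dist(x-x',V_j)^2\le C_1k^{-2\beta}2^{-\zeta j}\qquad(x\in X',\ j\ge0).
\]
\end{condition}

Under this condition, and when $\nu\le1$, Proposition~\ref{p:universal} can be improved on a growing range of values of $v$.

\begin{proposition}\label{p:compact}
Let $\nu\le1$ and let $X$ satisfy Condition~\ref{c:small}. There are $\eta>0$ and a sequence $U_n\asymp(\log n)^{1+2\beta}$ such that, for large $n$ and $(\log n)^{-1/2}\le v\le U_n$,
\[
S_n(v)\le n^{2/3}+\frac{Cvn}{\Lambda_n},\qquad\text{where}\quad
\Lambda_n=\begin{cases}n^{\eta(1-\nu)}&\text{if }\nu<1,\\ \log n&\text{if }\nu=1.\end{cases}
\]
\end{proposition}

\begin{theorem}[Lower bound]\label{t:lower}
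If $X$ satisfies Condition~\ref{c:small}, then $\cR_n(X)\ge c\,r_n(\nu,\beta)$ for $n\ge n_0$. The constants $c$ and $n_0$ depend only on $\nu,\Theta,\beta,C_1,\zeta$ and on an upper bound for the diameter of $X$.
\end{theorem}

\begin{proof}
The case $\nu>1$ is contained in Theorem~\ref{t:ball}. For $\nu\le1$, split the integral $J_n$ at $(\log n)^{-1/2}$ and at $U_n$. Use \eqref{eq:tails} on the two outer parts and Proposition~\ref{p:compact} on the middle one. As $\int_0^\infty(1+v)v^{-2}w_{a'}(v)\,dv$ is finite,
\[
J_n\le C\Big(ne^{-c\sqrt{\log n}}+n^{2/3}+\frac n{\Lambda_n}+\frac n{U_n^2}\Big)\le C\,r_n(\nu,\beta)^{-2}.
\]
We conclude by \eqref{eq:lecam}.
\end{proof}

The role of $\nu=1$ can be explained informally. A change of $a$ modifies the weight of $G_v$ in \eqref{eq:mix} by a relative amount of order $1/v$, so that the informative components are those with small $v$. For $v\le U_n$, the kernel $G_v$ has low rank on $X$, up to a smooth remainder that is polynomially small in $n$. At distance $\delta$, a smooth function has increments of order $\delta$. The process has increments of order $\delta^\nu$, $\delta\sqrt{\log(1/\delta)}$ or $\delta$ in the three cases of \eqref{eq:rate}. The remainder is accordingly hidden, nearly hidden or visible.

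\subsection{Matching upper bounds}

\begin{condition}\label{c:large}
There are $c_2>0$ and a convex set $X_0\subset X$ that contains, for every $k\ge1$, a cube
\[
Q_k=\Big\{x+\sum_{i=1}^kt_ie_i:\ |t_i|\le c_2k^{-\beta-1/2}\Big\}.
\]
The centre $x$ and the orthonormal vectors $e_1,\dots,e_k$ may depend on $k$.
\end{condition}

\begin{theorem}[Upper bound]\label{t:upper}
If $X$ satisfies Condition~\ref{c:large}, then $\cR_n(X)\le C\,r_n(\nu,\beta)$. This bound is attained by a fixed design in $X_0$.
\end{theorem}

\begin{remark}
Both conditions hold for the Sobolev-type ellipsoid $X=\{x\in\ell^2:\sum_ii^{2\beta}x_i^2\le1\}$. For Condition~\ref{c:large}, use the first $k$ coordinates and $c_2=1$. For Condition~\ref{c:small}, use the classical cover by $e^{Ck}$ balls of radius $k^{-\beta}$ centred in $X$, and let $V_j$, $j\ge1$, be spanned by the first $k2^j$ coordinates. Thus $\cR_n(X)\asymp r_n(\nu,\beta)$ for such functional inputs.
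\end{remark}

\section{Minimax rates for distribution inputs}\label{s:distr}

\subsection{Fixed reference distribution}

The maps in $X_{\bar\mu}$ may be discontinuous. To verify Condition~\ref{c:small}, we adapt the subspaces $V_j$ to the convex potential at the centre of each piece.

\begin{proposition}\label{p:wass}
(i) If $\bar\mu$ has a density on $\Omega$ bounded by $f_{\max}$, then $X_{\bar\mu}$ satisfies Condition~\ref{c:small} with $\beta=\zeta=1/p$, and $C_1$ depends only on $p$ and $f_{\max}$.

(ii) If the density is bounded below on $\Omega$ by a positive constant, then $X_{\bar\mu}$ satisfies Condition~\ref{c:large} with $\beta=1/p$ and
\begin{equation}\label{eq:X0}
X_0=\big\{\mathrm{id}+\nabla\psi:\ \psi\in C_c^\infty((0,1)^p),\ \sup\|D^2\psi\|_{\mathrm{op}}\le1/2\big\}.
\end{equation}
\end{proposition}

Together with Theorems~\ref{t:lower} and~\ref{t:upper}, this gives our main result.

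\begin{theorem}\label{t:main}
Let $p\ge1$ and $\nu>0$. Assume that $\bar\mu$ has a density on $[0,1]^p$ that is bounded above and below by positive constants. Then, for large $n$,
\[
c\,r_n(\nu,1/p)\le\cR_n(X_{\bar\mu})\le C\,r_n(\nu,1/p).
\]
The upper bound is attained by a fixed design of absolutely continuous distributions.
\end{theorem}

For example, with the exponential kernel $\sigma^2\exp(-\alpha\|T_\mu-T_{\mu'}\|)$ and distributions on the unit square, the best possible error is of order $(\log n)^2/\sqrt n$.

\subsection{The empirical barycenter as reference distribution}

\citet{bsgls} recommend taking as reference the Wasserstein barycenter $\bar\mu_n$ of the inputs, that is, the minimiser of $\mu\mapsto\sum_iW_2^2(\mu,\mu_i)$. For fixed designs with bounded densities, this choice leaves the rate unchanged.

\begin{corollary}
Fix $f_{\max}\ge2^p$. Consider fixed designs $\mu_1,\dots,\mu_n$ of distributions on $\Omega$ with densities at most $f_{\max}$, repetitions being allowed. Let the outputs follow the Mat\'ern model with reference $\bar\mu_n$. Then the infimum of $\sup_{\theta\in\Theta}(\E_\theta\|\hat\theta-\theta\|^2)^{1/2}$, over these designs and all estimators, is of order $r_n(\nu,1/p)$.
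\end{corollary}

\begin{proof}
We use three facts from \citet{agueh}. The barycenter is unique, absolutely continuous and supported in $\Omega$. For $q>1$, the densities satisfy $\int\bar\mu_n^q\le n^{-1}\sum_i\int\mu_i^q$. Finally, $\bar\mu$ is the barycenter whenever $\mu_i=(\nabla\phi_i)_\sharp\bar\mu$ for convex functions $\phi_i$ whose average is $|x|^2/2$ on $\R^p$.

Letting $q\to\infty$ shows that $\bar\mu_n$ has density at most $f_{\max}$. The diameter of $X_{\bar\mu_n}$ is at most $\sqrt p$. Hence Proposition~\ref{p:wass}(i) and Theorem~\ref{t:lower} give the lower bound, with constants that do not depend on the design.

For the upper bound, let $\bar\mu$ be uniform and take the design of Theorem~\ref{t:upper} of size $\lfloor n/2\rfloor$ in \eqref{eq:X0}. For each of its points $\mathrm{id}+\nabla\psi$, add $\mathrm{id}-\nabla\psi$. Add $\mathrm{id}$ if $n$ is odd. The corresponding distributions have densities at most $2^p$, and their barycenter is $\bar\mu$.
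\end{proof}

\section{Conclusion and Future Directions}\label{s:concl}

For the Mat\'ern family with known smoothness, microergodicity on Hilbert balls can be strengthened to estimation at the rate $n^{-1/2}$. On the distributions on a cube, under the assumptions of Theorem~\ref{t:main}, this remains possible exactly when $\nu>1$, that is, when the process is mean square differentiable. For rougher processes we have found the exact order of the loss, and sequential sampling does not reduce it.

Several questions are not settled here. Our estimators use inputs that are very close to each other, so that the upper bounds rely on the absence of noise. We have not studied the maximum likelihood estimator, nor the exact rate for a given i.i.d.\ design, for which Theorem~\ref{t:main} only gives a lower bound. Among the power exponential kernels, only the exponential one is covered. Lemma~\ref{l:local} below does not use the Mat\'ern form and could serve for the others.

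\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{p:KL}}

We may take $\tau=1$ and assume $J_n<\infty$. Write $K=K_a$ and $K_\pm=K_{a\pm\varepsilon}$. Since $2\cosh t-2\le t^2e^t$ for $t\ge0$, on every set of $n$ points of $X$ we have
\begin{equation}\label{eq:second}
\tr\big(K^{-1}(K_++K_--2K)\big)=\int_0^\infty\tr(K^{-1}G_v)\big(2\cosh(\varepsilon/v)-2\big)w_a(v)\,dv\le\varepsilon^2J_n .
\end{equation}

From now on, all matrices are taken on the realised design. The likelihood is the product of the conditional densities of the outputs, so that
\[
2\log\frac{dP_{1,a}}{dP_{1,a+\varepsilon}}=\log\det(K^{-1}K_+)+y^\top K_+^{-1}y-y^\top K^{-1}y .
\]
The first term is at most $\tr(K^{-1}K_+)-n$. For the second one, note that
\[
\begin{pmatrix}K_+&K\\K&K_-\end{pmatrix}
=\int_0^\infty\begin{pmatrix}e^{-\varepsilon/u}&1\\1&e^{\varepsilon/u}\end{pmatrix}\otimes G_u\,w_a(u)\,du\succeq0 .
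\]
Taking the Schur complement gives $K_+^{-1}\preceq K^{-1}K_-K^{-1}$.

Let $K=LL^\top$ be the Cholesky factorisation in the order of observation. Put $W=L^{-1}y$ and $R=L^{-1}K_-L^{-\top}$. Then $y^\top K^{-1}y=|W|^2$ and $y^\top K_+^{-1}y\le W^\top RW$. Under $P_{1,a}$, the innovation $W_i$ is standard normal given the seed and $y_1,\dots,y_{i-1}$. For $j\le i$, the entry $R_{ij}$ depends only on $x_1,\dots,x_i$, which this past determines. The entries of $R$ are bounded, because $R\succeq0$ and $\tr R\le2n+\varepsilon^2J_n$ by \eqref{eq:second}. Hence $\E|W|^2=n$ and $\E\,W^\top RW=\E\tr R=\E\tr(K^{-1}K_-)$. Twice the divergence is thus at most the expectation of the left side of \eqref{eq:second}. \qed

\subsection*{Proof of Proposition~\ref{p:universal}}

Fix a real function $\chi\in C_c^\infty((-1,1)^2)$ with $\sum_{k\in\mathbb Z^2}\chi(\cdot-k)=1$. Let $b$ be the density of the image of the measure $(2\pi)^{-2}|\hat\chi(\omega)|^2d\omega$ under $\omega\mapsto|\omega|^2/2$. Since the dimension is two, $b(u)$ is a constant multiple of the mean of $|\hat\chi|^2$ over the circle of radius $\sqrt{2u}$. Hence
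\begin{equation}\label{eq:b}
b(u)\le C_m(1+u)^{-m}\qquad\text{for every }m>0.
\end{equation}
For $s>0$, define the kernel
\[
B_s=\int_0^\infty G_u\,s^{-1}b(u/s)\,du .
\]

\begin{lemma}\label{l:local}
Let $D\subset H$ have $n$ points. Let $A\succeq0$ and $K\succ0$ be matrices indexed by $D$, and let $\lambda$ be a measure on $(0,\infty)$ of total mass $|\lambda|\in(0,\infty)$. Assume that $A\circ\int B_s\,\lambda(ds)\preceq K$. Then:
\begin{enumerate}
\item[(i)] $\tr(K^{-1}A)\le4n/|\lambda|$.
\item[(ii)] If $\lambda$ is concentrated at $s=1$ and $n\ge2$, then $\tr(K^{-1}A)\le C\rank(A)(\log n)/|\lambda|$, where $C$ depends only on an upper bound for the diameter of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the span of $D$ with $\R^d$. Take independently a $2\times d$ matrix $\Pi$ of independent standard normal variables, a uniform point $\vartheta\in[0,1]^2$, and $s$ with law $\lambda/|\lambda|$. For $k\in\mathbb Z^2$, let $\Xi_k$ be the diagonal matrix with entries $\chi(\sqrt s\,\Pi x+\vartheta-k)$, $x\in D$. Then $\sum_k\Xi_k=I$. By Plancherel's formula, for $z,z'\in\R^2$,
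\[
\E\sum_k\chi(z+\vartheta-k)\chi(z'+\vartheta-k)=(2\pi)^{-2}\int|\hat\chi(\omega)|^2e^{i\omega\cdot(z-z')}d\omega .
\]
Averaging $e^{i\sqrt s\,\omega\cdot\Pi(x-y)}$ over $\Pi$ gives $G_{s|\omega|^2/2}(x,y)$. Therefore
\begin{equation}\label{eq:pinch}
\E\sum_k\Xi_kA\,\Xi_k=|\lambda|^{-1}A\circ\int B_s\,\lambda(ds)\preceq|\lambda|^{-1}K .
\end{equation}

Let $Q=K^{-1/2}A^{1/2}$ and $Q_k=K^{-1/2}\Xi_kA^{1/2}$. Let $P_k$ be the orthogonal projection onto the range of $Q_k^\top$. Then $Q=\E\sum_kQ_kP_k$, and \eqref{eq:pinch} reads $\E\sum_kQ_kQ_k^\top\preceq|\lambda|^{-1}I$. For a vector $e$ and a unit vector $z$, the Cauchy--Schwarz inequality gives
\[
(z^\top Qe)^2\le\Big(\E\sum_k|Q_k^\top z|^2\Big)\Big(\E\sum_k|P_ke|^2\Big)\le|\lambda|^{-1}\,\E\sum_k|P_ke|^2 .
\]
Maximise over $z$, and then sum over $e$ in an orthonormal basis. We obtain
\[
\tr(K^{-1}A)=\|Q\|_F^2\le|\lambda|^{-1}\,\E\sum_k\rank P_k .
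\]
Each $x\in D$ gives a nonzero entry to at most four of the $\Xi_k$. Thus $\sum_k\rank P_k\le\sum_k\rank\Xi_k\le4n$, which proves (i).

For (ii), use $\rank P_k\le\rank A$. The number of nonzero $\Xi_k$ is at most $C(1+\max_{x,y\in D}|\Pi(x-y)|^2)$. Its expectation is at most $C\log n$, by the usual bound for a maximum of Gaussian variables.
\end{proof}

We now prove the proposition. For all $u,v>0$,
\begin{equation}\label{eq:shift}
w_a(u+v)\ge e^{-a}\,(u+s(v))^{-\nu-1}.
\end{equation}
If $u+v\ge1$, this follows from $s(v)\ge v$. If $u+v\le1$, it follows from $w_a(u+v)\ge e^{-a/v}\ge s(v)^{-\nu-1}$.

Take $s=s(v)$. By \eqref{eq:b} and \eqref{eq:shift}, $s^{-\nu-1}b(u/s)\le C(u+s)^{-\nu-1}\le Cw_a(u+v)$. Hence
\[
s^{-\nu}\,G_v\circ B_s=\int_0^\infty G_{u+v}\,s^{-\nu-1}b(u/s)\,du\preceq CK_a .
\]
Lemma~\ref{l:local}(i), with $A=G_v$ and a point mass $s^{-\nu}/C$ at $s$, gives the result. \qed

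\subsection*{Proof of Proposition~\ref{p:compact}}

We first split $G_v$ into a part of low rank and a small remainder.

\begin{lemma}\label{l:rank}
Assume Condition~\ref{c:small} and let $\eta=\zeta/32$. There is a sequence $U_n\asymp(\log n)^{1+2\beta}$ such that the following holds for large $n$. For every $0<v\le U_n$ and every finite $D\subset X$, we can write $G_v=A_0+A$ on $D$, with
\[
A_0\succeq0,\qquad A\succeq0,\qquad\rank A_0\le n^{1/2},\qquad\max_{x\in D}A(x,x)\le n^{-2\eta}.
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor c_0\log n\rfloor$, $U_n=k^{1+2\beta}$ and $T=(\log n)/4$, with $c_0$ chosen below. Consider one piece $X'$ of the cover. Let $(e_i)_{i\in I_j}$, $j\ge1$, be an orthonormal basis of the orthogonal complement of $V_0+\dots+V_{j-1}$ in $V_0+\dots+V_j$. Every $x\in X'$ can be written $x=x'+\sum_it_ie_i$, and
\[
\#I_j\le C_1k2^j,\qquad\sum_{i\in I_j}t_i^2\le\dist(x-x',V_{j-1})^2\le2C_1k^{-2\beta}2^{-\zeta j}.
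\]
Expanding the exponential of the inner product shows that $G_v$ has on $X'$ the feature map $x\mapsto(\varphi_m(x))_m$, where
\[
\varphi_m(x)=\prod_ie^{-vt_i^2}\frac{(\sqrt{2v}\,t_i)^{m_i}}{\sqrt{m_i!}}
\]
and $m$ runs over the finitely supported multi-indices. The numbers $\varphi_m(x)^2$ form the joint law of independent Poisson variables with means $2vt_i^2$.

Put $|m|_*=\sum_jj\sum_{i\in I_j}m_i$. Since $2<e$,
\[
\#\{m:|m|_*\le T\}\le e^T\sum_me^{-|m|_*}=e^T\prod_{j\ge1}(1-e^{-j})^{-\#I_j}\le e^{T+Ck}.
\]
Since $e^{1/2}<2$ and $v\le k^{1+2\beta}$, Chernoff's bound gives
\[
\sum_{|m|_*>T}\varphi_m(x)^2\le\exp\Big(-\frac{\zeta T}2+2v\sum_{j\ge1}e^{\zeta j/2}\sum_{i\in I_j}t_i^2\Big)\le e^{-\zeta T/2+Ck}.
\]

Now let $\Phi$ be a feature map of $G_v$ on the whole of $D$. Two feature maps of a kernel differ by an isometry between their spans. Also, projecting an approximating subspace onto such a span increases neither its dimension nor the error. Hence $\Phi(D\cap X')$ lies within squared distance $e^{-\zeta T/2+Ck}$ of a subspace of dimension at most $e^{T+Ck}$. Let $P$ be the orthogonal projection onto the sum of these subspaces, of which there are at most $e^{C_1k}$. If $c_0$ is small enough, then $\rank P\le n^{1/2}$ and $\|(I-P)\Phi(x)\|^2\le n^{-\zeta/16}$ on $D$. Take for $A_0$ and $A$ the Gram matrices of $P\Phi$ and $(I-P)\Phi$.
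\end{proof}

The next bound loses a power of $n$, but it does not depend on the separation of the points. It will be applied to an error term.

\begin{lemma}\label{l:crude}
Let $\nu\le1$, and let $D\subset H$ have $n\ge2$ points and diameter at most $R$. Let $E$ be a kernel on $D$ with a feature map $\Psi$ such that $\|\Psi(x)\|\le L$ and $\|\Psi(x)-\Psi(y)\|\le L\|x-y\|$. Then $E\preceq n^\kappa L^2K_a$, where $\kappa$ depends only on $\nu$, $a$ and $R$.
\end{lemma}

\begin{proof}
Fix $\xi\in\R^D$. Let $g$ be a standard Gaussian vector in the span of $D$. Put $z_x=\langle g,x\rangle$ and $\hat\xi(\omega)=\sum_x\xi_xe^{-i\omega z_x}$. By \eqref{eq:mix},
\begin{equation}\label{eq:bands}
\xi^\top K_a\xi=\E\int_\R|\hat\xi(\omega)|^2\rho(\omega)\,d\omega,\qquad\rho(\omega)=\tfrac12|\omega|\,w_a(\omega^2/2).
\end{equation}
By a union bound, with probability at least $1/3$,
\[
n^{-2}\|x-y\|\le|z_x-z_y|\le3R\sqrt{\log n}\qquad\text{for all }x,y\in D .
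\]
We work on this event. Let $\ell=2+3R\sqrt{\log n}$ and $\mathcal N^2=\int|\hat\xi(\omega)|^2(1+\omega^2)^{-3/2}d\omega$.

The function $h(z)=\sum_x\xi_x(1-|z-z_x|)_+$ is supported in an interval of length $\ell$. Thus $\sup|\hat h|^2\le\frac{\ell}{2\pi}\int|\hat h|^2$, and consequently
\[
\int_{|\omega|\le1/\ell}|\hat h|^2\le\int_{|\omega|>1/\ell}|\hat h|^2 .
\]
Here $|\hat h|^2=|\hat\xi|^2\,(2\sin(\omega/2)/\omega)^4$. The last factor is bounded below on $[-1,1]$ and is at most $C(1+\omega^2)^{-3/2}$. Moreover $\rho(\omega)\ge ce^{-2a\ell^2}(1+\omega^2)^{-3/2}$ for $|\omega|>1/\ell$, because $\nu\le1$. It follows that
\begin{equation}\label{eq:N}
\mathcal N^2\le Ce^{2a\ell^2}\int|\hat\xi|^2\rho .
\end{equation}

Number the points so that $z_1<\dots<z_n$. Put $d_0=1$ and $d_j=\min(1,z_{j+1}-z_j)$ for $1\le j<n$. For $0\le j<n$, choose a smooth function $f_j$ that rises from $0$ to $1$ on $[z_{j+1}-d_j,z_{j+1}]$, equals $1$ up to $z_n$, returns to $0$ on $[z_n,z_n+1]$, and vanishes elsewhere. Using rescaled copies of a fixed step, we get the Sobolev bounds $\|f_j\|_{H^1}^2\le C\ell/d_j$ and $\|f_j\|_{H^2}^2\le C\ell/d_j^3$. Hence $\|f_j\|^2_{H^{3/2}}\le C\ell/d_j^2$, and by duality
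\[
\Big|\sum_{i>j}\xi_i\Big|=\Big|\sum_i\xi_if_j(z_i)\Big|\le C\sqrt\ell\,\mathcal N/d_j .
\]
Since $\|\Psi(x_{j+1})-\Psi(x_j)\|\le n^2Ld_j$, summation by parts gives $\|\sum_i\xi_i\Psi(x_i)\|\le Cn^3L\sqrt\ell\,\mathcal N$. The square of the left side is $\xi^\top E\xi$, which is not random. We conclude by \eqref{eq:N} and \eqref{eq:bands}, as $\ell e^{2a\ell^2}$ is bounded by a power of $n$.
\end{proof}

We now prove the proposition. Let $D\subset X$ have $n$ points, let $(\log n)^{-1/2}\le v\le U_n$, and write $G_v=A_0+A$ as in Lemma~\ref{l:rank}. Note that $X$ is bounded by Condition~\ref{c:small}, and that $1\le s(v)\le e^{C\sqrt{\log n}}$.

\medskip\noindent\emph{Step 1: the part of low rank.}
By \eqref{eq:b} and \eqref{eq:shift}, $b(u)\le Cs(v)^{\nu+1}w_a(u+v)$. Hence $A_0\circ B_1\preceq G_v\circ B_1\preceq Cs(v)^{\nu+1}K_a$. For large $n$, Lemma~\ref{l:local}(ii) gives
\begin{equation}\label{eq:A0}
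\tr(K_a^{-1}A_0)\le Cs(v)^{\nu+1}n^{1/2}\log n\le n^{2/3}.
\end{equation}

\medskip\noindent\emph{Step 2: an inequality for the remainder.}
Let $q\ge1$ be an integer, to be fixed below. We claim that, for all $u>0$,
\begin{equation}\label{eq:binom}
A\circ G_u\preceq\frac{2qv}{u+v}\,G_{u+v}+\mathbf 1_{\{u\ge qv\}}\Big(\frac uv\Big)^qA^{\circ(q+1)}\circ G_{u-qv}.
\end{equation}
Let $m=\lfloor u/v\rfloor$ and expand
\[
A\circ G_v^{\circ m}=\sum_{j=0}^m\binom mjA^{\circ(j+1)}\circ A_0^{\circ(m-j)} .
\]
All terms are positive semidefinite. For $j<q$ we have $\binom mj\le\frac q{m+1}\binom{m+1}{j+1}$, so these terms add up to at most $\frac q{m+1}G_v^{\circ(m+1)}$. Terms with $j\ge q$ occur only if $u\ge qv$. For them $\binom mj\le m^q\binom{m-q}{j-q}$, so they add up to at most $m^qA^{\circ(q+1)}\circ G_v^{\circ(m-q)}$. Multiply entrywise by $G_{u-mv}$ and use $m+1\ge(u+v)/(2v)$. This proves \eqref{eq:binom}.

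\medskip\noindent\emph{Step 3: averaging over scales.}
Put $M=n^\eta$ and $\lambda(ds)=s^{-\nu}ds$ on $[\sqrt M,M]$. Then $|\lambda|\ge c\Lambda_n$, and $\int B_s\,\lambda(ds)=\int G_u\,h(u)\,du$ with $h(u)=\int_{\sqrt M}^Ms^{-\nu-1}b(u/s)\,ds$. By \eqref{eq:b},
\begin{equation}\label{eq:h}
h(u)\le C(u+\sqrt M)^{-\nu},\qquad\int_0^\infty(1+u)^{q+1}h(u)\,du\le C_qM^{q+2}.
\end{equation}
We integrate \eqref{eq:binom} against $h$.

For large $n$ we have $v\le\sqrt M$ and $M^{-\nu/2}\le e^{-a/v}$. Using the former when $u+v\ge1$ and the latter when $u+v\le1$, we deduce from \eqref{eq:h} that $h(u)/(u+v)\le Cw_a(u+v)$. So the first term of \eqref{eq:binom} contributes at most $Cqv\,K_a$.

Let $E$ be the contribution of the second term. A feature map of $G_u$ has norm one and is $\sqrt{2u}$-Lipschitz. A feature map of $A$ has norm at most $1/M$, and it is $\sqrt{2v}$-Lipschitz because $A\preceq G_v$. For $u\ge qv$, the tensor product of such maps is a feature map of $A^{\circ(q+1)}\circ G_{u-qv}$. Its norm and its Lipschitz constant are at most $C_qM^{-q}\sqrt{1+u}$. Squared norms and squared increments of a feature map are linear in the kernel. Hence, by \eqref{eq:h}, $E$ satisfies the assumptions of Lemma~\ref{l:crude} with
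\[
L^2=C_qv^{-q}M^{-2q}M^{q+2}=C_qv^{-q}n^{\eta(2-q)} .
\]
Fix $q>2+\kappa/\eta$. Since $1/v\le\sqrt{\log n}$, Lemma~\ref{l:crude} gives $E\preceq vK_a$ for large $n$.

We have shown that $A\circ\int B_s\,\lambda(ds)\preceq CvK_a$. By Lemma~\ref{l:local}(i), $\tr(K_a^{-1}A)\le Cvn/\Lambda_n$. Adding \eqref{eq:A0} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{t:upper} and of the upper bound in Theorem~\ref{t:ball}}

Let $[\tau_-,\tau_+]\times[a_-,a_+]\subset(0,\infty)^2$ contain all the values of $(\tau,a)$ given by $\Theta$. We estimate $\tau$ from higher order increments, in the spirit of \citet{anderes}, and then $a$ from a monotone equation.

\begin{lemma}\label{l:est}
Assume that $X$ contains a segment. Let $Z\in\R^N$, $1\le N\le n$, be a linear function of the outputs at no more than $n/2$ fixed inputs, with covariance matrix $\tau\Sigma_a\succ0$. Assume that $-\partial_a\Sigma_a\succeq\gamma\Sigma_a$ on $[a_-,a_+]$, with $0<\gamma\le1$. Then $\cR_n(X)\le C/(\gamma\sqrt N)$, and the remaining inputs can be fixed on the segment.
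\end{lemma}

\begin{proof}
Fix an integer $l>\nu$ and let $N'=\lfloor n/2\rfloor-l$. Observe $Y$ at $N'+l$ equally spaced points of the segment, with spacing $\delta$. Let $\Delta$ be the $N'\times(N'+l)$ matrix of differences of order $l$, and let $Z'$ be the image of these outputs under $\delta^{-\nu}\Delta$. A change of variable in \eqref{eq:mix} gives
\[
\mathrm{Cov}(Z')=\tau\int_0^\infty\Delta\big(e^{-u(i-j)^2}\big)_{i,j}\Delta^\top\,u^{-\nu-1}e^{-a\delta^2/u}\,du .
\]
The matrix in the integrand is positive definite. It is $O(u^l)$ as $u\to0$, since $\Delta$ annihilates polynomials of degree less than $l$. Hence, for fixed $n$ and as $\delta\to0$, the integral converges uniformly in $a\le a_+$ to a matrix $\Sigma'\succ0$ that does not depend on $a$. Choose $\delta$ so that $(1-1/n)\tau\Sigma'\preceq\mathrm{Cov}(Z')\preceq\tau\Sigma'$, and set $\hat\tau=Z'^\top\Sigma'^{-1}Z'/N'$. Then $\hat\tau/\tau$ equals a variable $\chi^2_{N'}/N'$, up to a factor in $[1-1/n,1]$. Since $\E\log^2(\chi^2_m/m)\le C/m$ for all $m\ge1$, we get $\E\log^2(\hat\tau/\tau)\le C/n$.

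The function $F(t)=\log(Z^\top\Sigma_t^{-1}Z/N)$ satisfies $F'\ge\gamma$ on $[a_-,a_+]$. Let $\hat a$ minimise $|F-\log\hat\tau|$ on this interval. Then
\[
\gamma|\hat a-a|\le|F(\hat a)-F(a)|\le2|F(a)-\log\tau|+2|\log(\hat\tau/\tau)| ,
\]
and $F(a)-\log\tau$ has the law of $\log(\chi^2_N/N)$. Thus $\E(\hat a-a)^2\le C/(\gamma^2N)$. Finally, project $\hat\tau$ onto $[\tau_-,\tau_+]$ and use that $(\tau,a)\mapsto\theta$ is Lipschitz on the rectangle.
\end{proof}

It remains to choose $Z$ in each case. Note that $-\partial_aw_a(u)=w_a(u)/u$.

\medskip\noindent\emph{Balls.}
We use the antipodal pairs from the proof of Theorem~3 of \citet{bsgls}. Let $x_0$ be the centre of the ball and $\delta$ half its radius. Let $e_1,\dots,e_N$ be orthonormal, with $N=\lfloor n/4\rfloor$. The variables $Z_k=Y(x_0+\delta e_k)-Y(x_0-\delta e_k)$ are uncorrelated, with variance $2\tau\int(1-e^{-4u\delta^2})w_a(u)\,du$. This does not depend on $n$, so Lemma~\ref{l:est} applies with a constant $\gamma$. Theorem~\ref{t:ball} follows.

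\medskip\noindent\emph{Condition~\ref{c:large} and $\nu<1$.}
Let $N=\lfloor n/2\rfloor$ and $k=\lceil8\log N\rceil$. By the Varshamov--Gilbert lemma \citep[Lemma~4.7]{massart}, $\{-1,1\}^k$ contains at least $e^{k/8}$ points at mutual Hamming distances at least $k/4$. So $Q_k$ contains $N$ points at mutual distances at least $\delta=c_2k^{-\beta}$. Let $Z$ be the vector of outputs at these points, so that $\Sigma_a=K_a$.

Put $U=\log(2N)/\delta^2\asymp(\log n)^{1+2\beta}$. For $u\ge U$, the off-diagonal row sums of $G_u$ are at most $1/2$, whence $I/2\preceq G_u\preceq3I/2$. Also $\int_{2U}^\infty w_a\le C\int_U^{2U}w_a$. Therefore
\[
K_a\preceq C\int_0^{2U}G_u\,w_a(u)\,du\preceq2CU\,(-\partial_aK_a).
\]
Lemma~\ref{l:est} applies with $\gamma=c/U$, which gives the rate $r_n(\nu,\beta)$.

\medskip\noindent\emph{Condition~\ref{c:large} and $\nu\ge1$.}
Let $m=1$ if $\nu>1$ and $m=\lceil\log n\rceil$ if $\nu=1$. Let $N=\lfloor n/(4m)\rfloor$ and $\delta=c_2n^{-\beta-1/2}/2$. By convexity, $X_0$ contains $(Q_1+Q_n)/2$. Let $x_0$ be the centre of this set and $e$ the direction of $Q_1$. Choose orthonormal vectors $e_1,\dots,e_N$ that are parallel to $Q_n$ and orthogonal to $e$. Put $x_i=x_0+\frac{c_2i}{2m}e$ for $1\le i\le m$. The points $x_i\pm\delta e_k$ lie in $X_0$, and we set
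\[
Z_k=\frac1m\sum_{i=1}^m\big(Y(x_i+\delta e_k)-Y(x_i-\delta e_k)\big),\qquad1\le k\le N .
\]
A direct computation gives $\Sigma_a=V_aI$, where
\[
V_a=2\int_0^\infty(1-e^{-4u\delta^2})\,g(u)\,w_a(u)\,du,\qquad g(u)=\frac1{m^2}\sum_{i,j}e^{-u\|x_i-x_j\|^2}.
\]
Comparison with a Gaussian integral gives $g(u)\le1/m+Cu^{-1/2}$. Hence
\[
V_a\le C\delta^2\Big(\int_0^\infty u^{1/2}w_a(u)\,du+\frac1m\int_0^\infty\min(u,\delta^{-2})\,w_a(u)\,du\Big)\le C\delta^2,
\]
because the last integral is $O(1)$ if $\nu>1$ and $O(\log n)$ if $\nu=1$. On the other hand $g\ge c$ on $[0,1]$, so that $-\partial_aV_a\ge c\delta^2$. Lemma~\ref{l:est} applies with a constant $\gamma$, and gives the bound $C\sqrt{m/n}$. \qed

\subsection*{Proof of Proposition~\ref{p:wass}}

We begin with (ii). The set \eqref{eq:X0} is convex. Each of its elements is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\R^p$. It is the identity outside $(0,1)^p$, so it maps $\Omega$ onto itself. It is therefore the optimal map from $\bar\mu$ to an absolutely continuous distribution on $\Omega$. Fix $\psi\ne0$ as in \eqref{eq:X0}, let $m=\lceil k^{1/p}\rceil$, and put $\psi_i(x)=m^{-2}\psi(mx-i)$ for $i\in\{0,\dots,m-1\}^p$. The fields $\nabla\psi_i$ have disjoint supports, and their norms in $L^2(\bar\mu)$ are at least $cm^{-1-p/2}\ge ck^{-1/p-1/2}$. Moreover $\mathrm{id}+\sum_it_i\nabla\psi_i\in X_0$ whenever all $|t_i|\le1$. This proves (ii).

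We turn to (i). Since the density is bounded, it is enough to prove the approximation bounds for Lebesgue measure on $\Omega$. In the rest of the proof, constants depend only on $p$, and $|\cdot|$ also denotes volume. Each $T_\mu$ is the gradient of a convex $\sqrt p$-Lipschitz function $\phi$ on $\R^p$ with $\phi(0)=0$. To see this, replace a Brenier potential by the supremum of its affine minorants with slope in $\Omega$.

We use the following theorem of \citet{bronshtein}. A uniformly bounded and uniformly Lipschitz class of convex functions on a cube of $\R^p$ is covered by $\exp(Ct^{-p/2})$ balls of radius $t\le1$ for the uniform norm. Take $t=k^{-2/p}$ and the cube $\Omega'=[-1,2]^p$. Our potentials are then covered by $e^{Ck}$ sets of the form
\begin{equation}\label{eq:piece}
\{\phi:\ |\phi-\phi_0|\le t\text{ on }\Omega'\},
\end{equation}
where $\phi_0$ is itself one of the potentials. Fix such a set, and let $f(x)=\phi_0(x)+|x|^2/2$. Define
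\[
\cM(x)=\{z\in\R^p:\ f(x+z)+f(x-z)-2f(x)\le t\}.
\]
This is a symmetric convex body. It is contained in the unit ball and contains the centred ball of radius $ct$. Let $\varrho(x)$ be its inradius. If $\ell_x$ is an affine function supporting $f$ at $x$, then
\begin{equation}\label{eq:flat}
0\le f-\ell_x\le t\qquad\text{on }x+\cM(x).
\end{equation}
The sets $x+\cM(x)$ are the Macbeath regions of $f$. The covering argument and the bound on the number of regions below are versions for functions of known facts on convex bodies \citep{barany,arya}. We also need to control the widths of the regions, and we give the whole proof.

\begin{lemma}\label{l:macbeath}
There are at most $Ct^{-p/2}$ points $x_i\in\Omega$ such that the sets $x_i+\frac12\cM(x_i)$ cover $\Omega$ and $\sum_i|\cM(x_i)|\,\varrho(x_i)^{-2}\le C/t$.
\end{lemma}

\begin{proof}
Let $y\in x+\frac12\cM(x)$ and $z\in\frac12\cM(x)$. By \eqref{eq:flat}, $f(y+z)+f(y-z)-2f(y)\le2t$. By convexity, $\frac14\cM(x)\subset\cM(y)$. If moreover $y\in x+\frac18\cM(x)$, then $x\in y+\frac12\cM(y)$, and we may exchange the two points. Thus
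\begin{equation}\label{eq:engulf}
y\in x+\tfrac18\cM(x)\quad\Longrightarrow\quad\tfrac14\cM(x)\subset\cM(y)\subset4\cM(x).
\end{equation}

Take a maximal family of points $x_i\in\Omega$ such that the sets $x_i+\frac1{40}\cM(x_i)$ are disjoint. For $x\in\Omega$, the set $x+\frac1{40}\cM(x)$ meets one of them. By \eqref{eq:engulf}, $\cM(x)\subset16\cM(x_i)$ for this $i$, and so $x\in x_i+\frac{17}{40}\cM(x_i)$. This proves the covering property. By disjointness and \eqref{eq:engulf}, the two other claims follow from
\begin{equation}\label{eq:integrals}
\int_{\Omega'}\frac{dx}{|\cM(x)|}\le Ct^{-p/2},\qquad\int_{\Omega'}\frac{dx}{\varrho(x)^2}\le\frac Ct .
\end{equation}

For the first integral, consider the compact convex set
\[
\partial_tf(x)=\{y:\ f(x')\ge f(x)+y\cdot(x'-x)-t\ \text{ for all }x'\}.
\]
Its support function at $z$ is $\inf_{s>0}(f(x+sz)-f(x)+t)/s$ \citep[Section~23]{rock}. Let $z$ be on the boundary of $\cM(x)$, and put $g(s)=(f-\ell_x)(x+sz)$. Then $g$ is convex and nonnegative, $g(0)=0$ and $g(1)+g(-1)=t$. Considering $s\le1$ and $s\ge1$ separately, we see that $(g(\pm s)+t)/s\ge g(\pm1)$ for all $s>0$. So the support function of the difference body $\partial_tf(x)-\partial_tf(x)$ is at least $t$ at $z$. This body therefore contains $t\cM(x)^\circ$, where $\cM(x)^\circ$ is the polar body.

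The Rogers--Shephard inequality states that $|A-A|\le\binom{2p}p|A|$ for a convex body $A$. John's theorem states that a symmetric convex body $A$ has a linear image lying between the centred balls of radii $1$ and $\sqrt p$, which implies $|A||A^\circ|\ge c$. See \citet{schneider} for both. We obtain $|\partial_tf(x)|\ge ct^p/|\cM(x)|$.

For $x\in\Omega'$, the sets $\partial_tf(x)$ lie in a ball of radius $C$. For fixed $y$, the relation $y\in\partial_tf(x)$ means that $x$ minimises $x'\mapsto f(x')-y\cdot x'$ up to $t$. By strong convexity, such points $x$ lie in a ball of radius $\sqrt{2t}$. Fubini's theorem gives $\int_{\Omega'}|\partial_tf(x)|\,dx\le Ct^{p/2}$, and the first bound in \eqref{eq:integrals} follows.

For the second integral, let $\varrho_l(x)$ be the half-length of the intersection of $\cM(x)$ with the $l$th axis. Since $\cM(x)$ contains the corresponding cross-polytope, $\varrho^{-2}\le\sum_l\varrho_l^{-2}$. Restrict $f$ and $\varrho_l$ to a line parallel to the $l$th axis, with coordinate $s$. The second derivative $f''$ is then a measure that dominates Lebesgue measure, and
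\begin{equation}\label{eq:tent}
\int\big(\varrho_l(s)-|s-s'|\big)_+\,f''(ds')=t\qquad\text{for all }s.
\end{equation}
The function $\varrho_l$ is $1$-Lipschitz. Otherwise one of the tent functions in \eqref{eq:tent} would lie above another, strictly so on an interval. The integrand in \eqref{eq:tent} is thus at most $\varrho_l(s')$. Where it is positive, we have $\varrho_l(s)\ge\max\{|s-s'|,\varrho_l(s')/2\}$. Divide \eqref{eq:tent} by $\varrho_l(s)^2$ and integrate. As $\varrho_l\le1$, we get
\[
t\int_{-1}^2\frac{ds}{\varrho_l(s)^2}\le\int_{[-2,3]}\int_\R\frac{\varrho_l(s')\,ds}{\max\{|s-s'|,\varrho_l(s')/2\}^2}\,f''(ds')=8f''([-2,3])\le C .
\]
Integrating over the lines and summing over $l$ proves the second bound.
\end{proof}

We now construct the subspaces. Let $m\ge1$ be an integer. By John's theorem, $\cM(x_i)=L_i\widetilde\cM_i$, where $L_i$ is linear and $\widetilde\cM_i$ lies between the centred balls of radii $1$ and $\sqrt p$. Then $|\det L_i|\le C|\cM(x_i)|$ and $\|L_i^{-1}\|\le\sqrt p/\varrho(x_i)$. For $\phi$ in \eqref{eq:piece}, the function
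\[
g_\phi(z)=\big(\phi+\tfrac12|\cdot|^2-\ell_{x_i}\big)(x_i+L_iz)
\]
is convex, and $|g_\phi|\le2t$ on $\widetilde\cM_i$ by \eqref{eq:flat}. Its restriction to $\frac12\widetilde\cM_i$ is therefore $8t$-Lipschitz, and extends to a convex $8t$-Lipschitz function on $\R^p$.

The Hessian of this extension is a positive semidefinite matrix measure, of mass at most $Ct$ on $[-\sqrt p,\sqrt p]^p$. Divide this cube into $m^p$ equal cubes, and replace the gradient by its mean on each of them. The error is at most $Ct/m$ in $L^1$, by the Poincar\'e inequality, and at most $Ct$ in $L^\infty$. Its squared $L^2$ norm is thus at most $Ct^2/m$.

Apply this to $\phi$ and to $\phi_0$, and use $\nabla(\phi-\phi_0)(x_i+L_iz)=L_i^{-\top}\nabla(g_\phi-g_{\phi_0})(z)$. On $x_i+\frac12\cM(x_i)$, the field $\nabla\phi-\nabla\phi_0$ has squared $L^2$ norm at most $Ct^2|\cM(x_i)|\varrho(x_i)^{-2}$. It is also within squared distance $Ct^2|\cM(x_i)|\varrho(x_i)^{-2}/m$ of a space of dimension at most $pm^p$ that does not depend on $\phi$.

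Partition $\Omega$ into Borel subsets of the sets $x_i+\frac12\cM(x_i)$, and let $V^{(m)}$ be the direct sum of the restrictions of these spaces. By Lemma~\ref{l:macbeath}, $\dim V^{(m)}\le Ckm^p$ and
\[
\|\nabla\phi-\nabla\phi_0\|_{L^2(\Omega)}^2\le Ck^{-2/p},\qquad
\dist\big(\nabla\phi-\nabla\phi_0,V^{(m)}\big)^2\le Ck^{-2/p}/m .
\]
Condition~\ref{c:small} follows with $\beta=\zeta=1/p$, by taking $x'=\nabla\phi_0$ and $V_j=V^{(\lceil2^{j/p}\rceil)}$ for $j\ge1$. \qed

\end{document}
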